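\documentclass[11pt]{article}
\usepackage{fullpage,enumerate,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\mes{\mathcal{P}}
\def\d{\mathrm{d}}
\def\e{\eta}
\def\NEe{\tilde{\eta}}
\def\eps{\varepsilon}
\def\y{\gamma}

\title{Learning at many speeds in anonymous nonatomic games:\\ convergence for arbitrary rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonatomic population in which every player has her own learning rule, assumed only to have fading memory and inertia. We prove that play converges to equilibrium, whatever the rules, if the players' time scales are sufficiently spread and the game stays well posed when part of the population is frozen. The required spread is optimal up to an absolute constant, and the condition on the game is generically necessary. As an application, noisy gradient descent on trajectories learns monotone first-order mean field games without any convexity of the couplings.
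\end{abstract}

\tableofcontents

\section{Introduction}

In a first-order mean field game (MFG), as introduced by Lasry, Lions \cite{LL} and Huang, Malham\'e, Caines \cite{HMC}, each member of a continuum of players selects a path $\y$ from her initial position. She pays
$$\int_0^T\Big(\tfrac12|\dot\y_t|^2+f(\y_t,m_t)\Big)\d t+g(\y_T,m_T),$$
where $m_t$ is the distribution of the population at time $t$. At an equilibrium everybody optimizes against a correct forecast of $(m_t)$. One would like to know how players who do not coordinate can arrive at such a state.

Cardaliaguet, Hadikhanloo \cite{CH} showed that fictitious play leads there in potential MFGs. Hadikhanloo \cite{H} embedded first-order MFGs in a general class of anonymous games. Under monotonicity and uniqueness of best responses, he proved the convergence of fictitious play and, when the cost is also convex in the action, of online mirror descent. Related results are in \cite{HS,Per,HLMS,Mey,TT}.

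These theorems leave a large amount of coordination unexplained, since the whole population runs the same well chosen algorithm. Passivity arguments \cite{FS} cover families of rules, but they impose a dissipation inequality on each rule. Some restriction is needed. Noisy gradient descent finds the logit response to a fixed cost, yet Mourrat, Pillaud-Vivien \cite{MP} showed that a population using it can cycle in a zero-sum game. For general monotone costs this rule is only locally stable \cite{WC,SSMC}. Mixing several rules can also create cycles or change the selected equilibrium \cite{KKY,Gol}.

We show that agreement on the rule can be replaced by disagreement on the speed. Each player $i$ uses any rule which forgets the past on a time scale $\tau_i$ and moves little over shorter periods. A constant $K$ measures the quality of the rules. We ask that the equilibrium stay unique and stable, with a constant $\Lambda$, when the actions of any group of players are frozen. We verify this for monotone games with logit responses or quadratic growth, for displacement monotone games and for Jordan's cyclic game. Let $Q$ be the largest mass of players whose time scales lie in one interval $(h,2h]$. Our results are the following.
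\begin{itemize}
\item If $K\Lambda Q\le 1/32$, then actual play converges to the equilibrium, exponentially fast when the $\tau_i$ are bounded (Theorem \ref{main}). Up to an error $O(Q)$, the whole trajectory is independent of the rules and follows Harsanyi's tracing procedure \cite{Har}. A local version selects an equilibrium when there are several (Theorem \ref{select}).
\item The threshold is sharp. For every distribution of speeds there is a game with $K\Lambda Q\le672$ in which fictitious play does not converge (Theorem \ref{sharp}).
\item The class of games is sharp. In an open and dense set of smooth games with finitely many actions, either our condition holds, or arbitrarily diverse populations can keep returning to a fixed distance from equilibrium (Theorem \ref{dicho}).
\item In monotone first-order MFGs, gradient descent on trajectories with vanishing noise and steps $n^{-\alpha(i)}$, where each player draws her own exponent, converges to the Nash equilibrium (Theorem \ref{mfg}). The couplings need be neither convex nor potential, and the schedule does not depend on the game.
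\end{itemize}
The price is time, since the scales must cover at least $32K\Lambda$ octaves. By Theorem \ref{sharp}, a number of this order cannot be avoided in this generality.

The idea that unequal speeds can stabilize learning is not new. Leslie, Collins \cite{LC}, building on Borkar \cite{Bor}, gave finitely many players separated time scales and obtained convergence in some cycling games. Lu \cite{Lu} did so for Langevin dynamics in two-player zero-sum games; see \cite{LM} for an alternative based on averaged gradients. Masuda \cite{Mas} observed that heterogeneous rates damp the replicator dynamics, and Atay \cite{Atay} that distributed delays damp coupled oscillators. These works concern specific dynamics. Here the dynamics is unspecified, and the speeds are neither separated nor assigned according to the role of the player.

With unspecified rules we have no Lyapunov function at hand. We estimate instead a H\"older seminorm of the sequence of action distributions. Over $h$ rounds, players with $\tau_i\ll h$ respond to the current distribution and players with $\tau_i\gg h$ are frozen. The distribution is then nearly an equilibrium of a game whose equilibrium is unique. Only the players with $\tau_i$ close to $h$ can move it, and their mass is $O(Q)$. The seminorm is therefore bounded by a small multiple of itself, apart from an initial term.

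The paper is organized as follows. Section 2 defines the games and the learning rules. Section 3 proves convergence, and Section 4 shows that its two conditions cannot be improved. Section 5 treats first-order MFGs. The Appendix contains the estimates on noisy gradient descent.

\section{Anonymous Games}

\subsection{Model}
We use the model of \cite{H} with mixed actions. The players form a nonatomic probability space $(I,\lambda)$ and the actions lie in a Polish space $V$. Player $i$ chooses a mixed action $\mu^i$ in a set $\mes_i\subseteq\mes(V)$. The resulting distribution of actions is $\e=\int_I\mu^i\,\d\lambda(i)$. All families indexed by $i$ are assumed measurable.

Fix a countable family $\mathcal F$ of measurable functions $\varphi:V\to[-\frac12,\frac12]$ and set, for a signed measure $\sigma$,
$$\|\sigma\|=\sup_{\varphi\in\mathcal F}\Big|\int_V\varphi\,\d\sigma\Big|.$$
Then $\mes(V)$ has diameter at most $1$. We identify measures at distance zero and assume that $\mes(V)$ is complete. The total variation and bounded Lipschitz norms are examples.

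An action $a$ costs $J(a,\e)$. The \emph{response} $B_i:\mes(V)\to\mes_i$ describes what player $i$ ends up playing against a fixed distribution. It may be her best response, or a logit response if she keeps exploring. An \emph{equilibrium} is a solution of $\NEe=\int_IB_i(\NEe)\,\d\lambda(i)$. For best responses this is a Nash equilibrium distribution.

\subsection{Learning Rules}
The game is repeated in rounds $n=0,1,\dots$. A \emph{rule} gives $\mu_n\in\mes_i$ as a function of $(\e_0,\dots,\e_{n-1})$. For $\tau\ge1$, we measure the recent variation of a sequence $(\e_n)$ by
$$E_\tau(n)=\max\Big\{e^{-n/\tau},\ \max_{0\le m\le n}e^{-(n-m)/\tau}\|\e_m-\e_n\|\Big\}\le1 .$$
The triangle inequality gives
\begin{equation}\label{shift}
E_\tau(k)\le 2e^{(n-k)/\tau}E_\tau(n)\qquad(k\le n).
\end{equation}

\begin{definition}
Let $K,\tau\ge1$. A rule is a $(K,\tau)$-\emph{learner} with response $B$ if, for every sequence $(\e_n)$ in $\mes(V)$,
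\begin{align}
\|\mu_n-B(\e_n)\|&\le K E_\tau(n),\tag{L1}\\
\|\mu_n-\mu_m\|&\le K\sqrt{(n-m)/\tau}\;E_\tau(n)\qquad\text{whenever }0\le n-m\le\tau.\tag{L2}
\end{align}
\end{definition}

Condition (L1) says that the player finds her response if the environment has been quiet lately. Condition (L2) is inertia. Nothing is asked about regret or about the direction of motion. Note that $B$ is $K$-Lipschitz: apply (L1) to $(\e,\dots,\e,\e)$ and to $(\e,\dots,\e,\e')$, and let $n\to\infty$.

The next lemma shows that any algorithm which contracts in a fixed environment gives a learner.

\begin{lemma}\label{rules}
Let $Z$ be a convex set, $F:Z\times\mes(V)\to Z$ and $O:Z\to\mes_i$. Let $\delta\in(0,1]$ and $L,L'\ge1$. Suppose that for every $\e$ there are a point $z(\e)\in Z$ and a seminorm $|\cdot|_\e$, for which $Z$ has diameter at most $1$, such that
$$|F(z,\e')-z(\e)|_\e\le(1-\delta)|z-z(\e)|_\e+L\|\e'-\e\|,\qquad\|O(z)-O(z')\|\le L'|z-z'|_\e .$$
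Let $0<\beta\le1$ and $\beta_n\in[\beta/2,\beta]$. Then, for any $z_0\in Z$, the rule
\begin{equation}\label{relax}
z_{n+1}=(1-\beta_n)z_n+\beta_nF(z_n,\e_n),\qquad\mu_n=O(z_n)
\end{equation}
is a learner with response $O(z(\cdot))$, with $K=56LL'/\delta^2$ and $\tau=4/(\delta\beta)$.
\end{lemma}
\begin{proof}
Fix $n$ and use the seminorm attached to $\e_n$. Set $E=E_\tau(n)$, $a_k=|z_k-z(\e_n)|$ and $M=2L/\delta$. We have $a_0\le e^{n/\tau}E$ and
$$a_{k+1}\le(1-\delta\beta_k)a_k+\beta_kLe^{(n-k)/\tau}E\qquad(k<n).$$
Since $\delta\beta_k/2\ge1/\tau$, induction gives $a_k\le Me^{(n-k)/\tau}E$. This proves (L1). If $n-\tau\le k<n$, then $|z_{k+1}-z_k|\le\beta(2a_k+L\|\e_k-\e_n\|)\le7\beta ME$. Summing over $k$ proves (L2).
\end{proof}

\begin{example}\upshape
Up to a normalization of the seminorm, Lemma \ref{rules} covers the following rules.
\begin{enumerate}[(a)]
\item Fictitious play with weights $\beta_n$ and a Lipschitz response: $F(z,\e)=\e$ and $O=B$.
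\item Exponential weights with discounted scores, for bounded costs Lipschitz in $\e$: $F(z,\e)=J(\cdot,\e)$ and $O$ is the logit map.
\item Any randomized algorithm whose internal state is a Markov chain with kernel $P_\e$, updated with probability $\beta_n$ in round $n$. We require that $P_\e$ be Lipschitz in $\e$ in total variation, and that $\|\sigma P_\e^k\|_{TV}\le C\rho^k\|\sigma\|_{TV}$ for some $\rho<1$ and all $\sigma$ of zero mass. Take for $z$ the law of the state, $F(z,\e)=zP_\e$ and $|\sigma|_\e=C^{-1}\sup_k\rho^{-k}\|\sigma P_\e^k\|_{TV}$. An instance is lazy Metropolis search on a finite connected graph of actions.
\end{enumerate}
Section 5 gives a diffusive rule, for which the square root in (L2) is needed.
\end{example}

\subsection{Subgames and Monotone Costs}
For a measurable $S\subseteq I$ write $B_S=\int_SB_i\,\d\lambda(i)$. A \emph{subgame} is a pair $(S,\nu)$ with $\nu=\int_{I\setminus S}\mu^i\,\d\lambda(i)$ and $\mu^i\in\mes_i$. The players outside $S$ are frozen, and the equilibria of the subgame are the solutions of $\e=B_S(\e)+\nu$.

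\begin{definition}
The game is \emph{hereditarily well posed} with constant $\Lambda\ge1$ if, for every subgame $(S,\nu)$ and all $\e,\e'\in\mes(V)$,
\begin{equation}
\|\e-\e'\|\le\Lambda\big(\|\e-B_S(\e)-\nu\|+\|\e'-B_S(\e')-\nu\|\big).\tag{W}
\end{equation}
\end{definition}

The usual uniqueness proofs are not affected by frozen players, and so they yield (W).

\begin{lemma}\label{mono}
Let $J(a,\e)=\ell(a)+\Phi(a,\e)$ with $\Phi$ bounded. Suppose there are $L,c>0$ such that, for all $\e,\e'$, the function $\psi=\Phi(\cdot,\e)-\Phi(\cdot,\e')$ satisfies
\begin{enumerate}[(i)]
\item $\int\psi\,\d(\e-\e')\ge0$ (monotonicity);
\item $|\int\psi\,\d\sigma|\le L\|\e-\e'\|\,\|\sigma\|$ for every $\sigma$ of zero mass;
\item $\int\psi\,\d(B_i(\e')-B_i(\e))\ge c\|B_i(\e)-B_i(\e')\|^2$ for every $i$.
\end{enumerate}
Then each $B_i$ is $(L/c)$-Lipschitz and (W) holds with $\Lambda=2+L/c$.
\end{lemma}
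\begin{proof}
The first claim follows from (ii) and (iii). Let $D=\|\e-\e'\|$ and $\sigma=\e-\e'-B_S(\e)+B_S(\e')$. Then
$$0\le\int\psi\,\d(\e-\e')\le LD\|\sigma\|-c\int_S\|B_i(\e)-B_i(\e')\|^2\d\lambda(i).$$
Hence $D\le\|\sigma\|+\sqrt{LD\|\sigma\|/c}\le\|\sigma\|+D/2+L\|\sigma\|/(2c)$.
\end{proof}

\begin{remark}\label{firm}\upshape
Condition (iii) always holds for logit responses $B_i(\e)\propto e^{-\Phi(\cdot,\e)/\eps}\rho_i$, where $\rho_i$ is a reference probability. Its left side is then $\eps$ times the symmetrized relative entropy, and Pinsker's inequality gives $c=4\eps$. For best responses, it follows by adding two copies of the growth condition $\int J(\cdot,\e)\,\d(\mu-B_i(\e))\ge c\|\mu-B_i(\e)\|^2$.
\end{remark}

\begin{remark}\upshape
Condition (W) also holds in games which are not monotone.

\emph{Displacement monotone games.} Take bounded closed convex action sets in a separable Hilbert space, best responses, and the bounded Lipschitz norm. Suppose that $\nabla_aJ$ is $L$-Lipschitz in $\e$, and that for random actions $X,X'$
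$$\E\langle\nabla_aJ(X,\mathrm{Law}\,X)-\nabla_aJ(X',\mathrm{Law}\,X'),X-X'\rangle\ge c\,\E|X-X'|^2.$$
Let $X,X'$ be the best responses to $\e,\e'$ on $S$, and the same frozen actions off $S$. The two residuals in (W) are $r=\|\e-\mathrm{Law}\,X\|$ and $r'=\|\e'-\mathrm{Law}\,X'\|$. The first-order conditions give $c\|X-X'\|_{L^2}\le L(r+r')$, so $\Lambda=1+L/c$ works.

\emph{Jordan's game} \cite{Jor} with logit responses. Three populations have two actions each, and distances are measured by the masses $x_1,x_2,x_3$ of their first actions. Two populations try to match the next one and the third tries to mismatch. Differences then satisfy $\Delta x_k=a_k\Delta x_{k+1}+\sigma_k$, where $\sigma$ is the difference of the residuals, the $a_k$ are bounded and $a_1a_2a_3\le0$. This system has determinant at least $1$, which gives (W).
\end{remark}

\section{Learning at Many Speeds}

Suppose that every player $i$ uses a $(K,\tau_i)$-learner with response $B_i$. The rules may all be different. Together they define $\e_n=\int_I\mu^i_n\,\d\lambda(i)$ recursively. Set
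$$Q=\sup_{h>0}\lambda\{i:h<\tau_i\le2h\},\qquad\bar\tau=\sup_i\tau_i\in[1,\infty],\qquad S_h=\{i:\tau_i\le h\}.$$

\begin{theorem}\label{main}
Suppose that (W) holds and that $K\Lambda Q\le1/32$.
\begin{enumerate}[(i)]
\item The game has a unique equilibrium $\NEe$. We have $\e_n\to\NEe$, and $\mu_n^i\to B_i(\NEe)$ for every $i$.
\item If $\bar\tau<\infty$, then $\|\e_n-\NEe\|\le e^{-n/(2\bar\tau)}$ for all $n\ge\bar\tau$.
\item For any $n$, let $\xi$ be an equilibrium of the subgame in which the players outside $S_n$ are frozen at their initial actions. Then $\|\e_n-\xi\|\le26K\Lambda Q$.
\end{enumerate}
\end{theorem}

The spread of the speeds is used through one inequality. Cutting $(0,\infty)$ into the intervals $(2^kh,2^{k+1}h]$ gives, for every $h>0$,
\begin{equation}\label{oct}
\int_I\min\Big(\frac{\tau_i}h,\frac h{\tau_i}\Big)^{1/4}\d\lambda(i)\le2Q\sum_{k\ge0}2^{-k/4}\le13Q .
\end{equation}
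The theorem will follow from the next lemma, in which $\kappa=1/(2\bar\tau)\ge0$.

\begin{lemma}\label{key}
Suppose that (W) holds, that $K\Lambda Q\le1/32$, and that (L1), (L2) hold up to round $N$. Then, for $1\le n\le N$ and every $i$,
\begin{gather}
E_{\tau_i}(n)\le2e^{-\kappa n}(\tau_i/n)^{1/4},\label{key1}\\
\int_{S_n}\|\mu^i_n-B_i(\e_n)\|\,\d\lambda(i)+\int_{I\setminus S_n}\|\mu^i_n-\mu^i_0\|\,\d\lambda(i)\le26KQ.\label{key2}
\end{gather}
\end{lemma}
\begin{proof}
For $0\le m<n\le N$ put
$$A_{m,n}=e^{\kappa m}\Big(\frac n{n-m}\Big)^{1/4}\|\e_n-\e_m\|,$$
and let $A$ be the maximum of $1$ and of these finitely many numbers. For $\tau\le\bar\tau$ and $0\le h\le n$ we have
$$e^{-h/\tau}e^{-\kappa(n-h)}(h/n)^{1/4}\le e^{-\kappa n}e^{-h/(2\tau)}(h/n)^{1/4}\le e^{-\kappa n}(\tau/n)^{1/4},$$
because $x^{1/4}e^{-x/2}\le1$. The case $h=n$ also bounds $e^{-n/\tau}$. Hence
\begin{equation}\label{EA}
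E_{\tau_i}(n)\le Ae^{-\kappa n}(\tau_i/n)^{1/4}\qquad(1\le n\le N).
\end{equation}
We now bound $A_{m,n}$. Write $h=n-m$.

\emph{Case 1: $m\ge n/2$.} Use (W) with $S=S_h$ and $\nu=\int_{I\setminus S}\mu^i_m\,\d\lambda(i)$. By (L1) and (L2),
\begin{align*}
\|\e_m-B_S(\e_m)-\nu\|&\le K\int_SE_{\tau_i}(m)\,\d\lambda,\\
\|\e_n-B_S(\e_n)-\nu\|&\le K\int_SE_{\tau_i}(n)\,\d\lambda+K\int_{I\setminus S}(h/\tau_i)^{1/2}E_{\tau_i}(n)\,\d\lambda .
\end{align*}
By \eqref{EA} and \eqref{oct}, the sum of the right sides is at most
$$2KAe^{-\kappa m}\Big(\frac hm\Big)^{1/4}\int_I\min\Big(\frac{\tau_i}h,\frac h{\tau_i}\Big)^{1/4}\d\lambda\le26KQAe^{-\kappa m}\Big(\frac{2h}n\Big)^{1/4}.$$
Thus $A_{m,n}\le31K\Lambda QA$.

\emph{Case 2: $\bar\tau<m<n/2$.} Use (W) with $S=I$, and \eqref{oct} at the scale $m$. This gives
$$\|\e_n-\e_m\|\le2\Lambda KAe^{-\kappa m}\int_I(\tau_i/m)^{1/4}\d\lambda\le26K\Lambda QAe^{-\kappa m}.$$
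Again $A_{m,n}\le31K\Lambda QA$.

\emph{Case 3: $m<n/2$ and $m\le\bar\tau$.} Here $A_{m,n}\le e^{1/2}2^{1/4}<2$.

We have shown $A\le\max(2,\frac{31}{32}A)$. So $A\le2$, and \eqref{EA} becomes \eqref{key1}. The integrands in \eqref{key2} are then at most $2K(\tau_i/n)^{1/4}$ and $K(n/\tau_i)^{1/2}$, and \eqref{oct} concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (L1), the residual $r_n=\|\e_n-B_I(\e_n)\|$ is at most $K\int_IE_{\tau_i}(n)\,\d\lambda$. It tends to zero by \eqref{key1} and dominated convergence. Since $\|\e_n-\e_m\|\le\Lambda(r_n+r_m)$, the sequence converges. Its limit is an equilibrium because $B_I$ is Lipschitz, and it is the only one by (W). The convergence of $\mu^i_n$ follows from (L1). For $n\ge\bar\tau$, \eqref{key1} and \eqref{oct} give $\|\e_n-\NEe\|\le\Lambda r_n\le26K\Lambda Qe^{-\kappa n}$, which proves (ii). Finally, (iii) follows from \eqref{key2} and (W).
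\end{proof}

With decreasing steps the players need not know $K$ or $\Lambda$.

\begin{corollary}
Suppose that (W) holds and that every player uses some rule of the form \eqref{relax}, with common constants $\delta,L,L'$. Let $\beta_n(i)=(n+1)^{-\alpha(i)}$, where $\alpha:I\to[0,1)$ has a law without atoms. Then $\e_n$ converges to the unique equilibrium.
\end{corollary}
\begin{proof}
Take round $N$ as the origin of time. Up to round $2N+1$, Lemma \ref{rules} applies with $\tau_i=4(N+1)^{\alpha(i)}/\delta$. An interval $(h,2h]$ of time scales corresponds to an interval of exponents of length $\log2/\log(N+1)$, so $Q\to0$ as $N\to\infty$. For large $N$ and $n\in\{2N,2N+1\}$, \eqref{key1} gives $r_n\le K\int_I\min(1,2(\tau_i/N)^{1/4})\,\d\lambda$. This tends to zero, and we conclude as before.
\end{proof}

Suppose now that all players have the same response $B$ and the same initial action $p$. The equation in Theorem \ref{main}(iii) becomes
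\begin{equation}\label{trace}
\xi_\theta=\theta B(\xi_\theta)+(1-\theta)p,
\end{equation}
with $\theta=\theta(n):=\lambda(S_n)$. This is the linear tracing procedure of \cite{Har} for the response $B$ and the prior $p$. It is enough to assume well-posedness near this path, so the game may have many equilibria.

\begin{theorem}\label{select}
Let $(\xi_\theta)_{\theta\in[0,1]}$ be a continuous solution of \eqref{trace}. Suppose there are $r>0$ and $\Lambda\ge1$ such that
$$\|\e-\e'\|\le\Lambda\|\e-\e'-\theta'(B(\e)-B(\e'))\|$$
whenever $0\le\theta'\le\theta\le1$ and $\e,\e'$ are within $r$ of $\xi_\theta$. Then for every $K$ there is $Q_0>0$ such that $Q\le Q_0$ implies
$$\sup_n\|\e_n-\xi_{\theta(n)}\|\le26K\Lambda Q,\qquad\e_n\to\xi_1 .$$
\end{theorem}

If $V$ is finite and $B$ is $C^1$, the hypothesis holds by compactness as soon as $DB(\xi_\theta)$ has no real eigenvalue in $[1/\theta,\infty)$ for any $\theta\in(0,1]$.

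\begin{proof}
The bound holds for $n=0$. Assume it for all $n<N$. By (L2) and \eqref{oct}, $\|\e_N-\e_{N-1}\|\le13KQ$. Moreover $\theta(n)-\theta(m)\le Q$ when $n/2\le m\le n$ or $m=n-1$, and $\theta(m)=1$ when $m\ge\bar\tau$. The path $\xi$ is uniformly continuous. So, for $Q$ below a threshold independent of $N$, the point $\e_N$ is within $r$ of $\xi_{\theta(N)}$, and $\e_m,\e_n$ are within $r$ of $\xi_{\theta(n)}$ in Cases 1 and 2 of Lemma \ref{key}.

These two cases are the only uses of (W), and in both $\lambda(S)\le\theta(n)$. The lemma therefore holds up to round $N$, and \eqref{key2} gives the bound at $N$. For large $n$ the point $\e_n$ is within $r$ of $\xi_1$, so $\|\e_n-\xi_1\|\le\Lambda r_n\to0$.
\end{proof}

\section{Optimality of the Conditions}

\subsection{The Spread of the Speeds}

\begin{theorem}\label{sharp}
Let $\beta:I\to(0,1]$ be any measurable map, and let $\tau_i=4/\beta(i)$. There is a game satisfying (W) in which fictitious play with constant weight $\beta(i)$ is a $(K,\tau_i)$-learner, $K\Lambda Q\le672$, and $\e_n$ does not converge for suitable initial beliefs.
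\end{theorem}
\begin{proof}
Let $V$ be the closed unit disc of $\mathbb C$. Put $x(\sigma)=\int a\,\d\sigma(a)$ and $\|\sigma\|=|x(\sigma)|/2$. Choose $\omega\in(0,1]$ with $\lambda\{\omega/2\le\beta\le\omega\}\ge Q/2$, and set
$$\zeta=e^{\sqrt{-1}\,\omega},\qquad q_i=\frac{\beta(i)}{\zeta-1+\beta(i)},\qquad q=\int_Iq_i\,\d\lambda(i).$$
We have $\beta^2\le|\zeta-1+\beta|^2\le\beta^2+\omega^2$. Hence $|q_i|\le1$ and $\operatorname{Im}q_i<0$, with $\operatorname{Im}q_i\le-1/3$ when $\omega/2\le\beta(i)\le\omega$. So $\rho=|q|\le1$ and $s=|\operatorname{Im}q|/\rho$ satisfy $\rho s\ge Q/6$. With $r=\rho^{2/s}$, define
$$b(x)=q^{-1}\min\{1,(r/|x|)^{s/2}\}\,x,\qquad J(a,\e)=|a-b(x(\e))|^2 .$$
The map $b$ sends $V$ into $V$ and is $(1/\rho)$-Lipschitz. The best response is $b(x(\e))$, so Lemma \ref{rules} gives $K=56/\rho$.

The derivative of $qb$ in a direction $v$ is a positive multiple of a vector within $s|v|/2$ of $v$. Integrating along a segment, we get for $\theta\in[0,1]$
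$$\theta(b(x)-b(x'))=t\,(\rho/q)(1+w)(x-x'),\qquad\text{with }t\ge0,\ |w|\le s/2 .$$
Since $|1-t\rho/q|\ge s\max(1,t)$, we have $|1-t(\rho/q)(1+w)|\ge s/2$. Thus (W) holds with $\Lambda=2/s$, and $K\Lambda Q=112Q/(\rho s)\le672$.

Let the initial belief of player $i$ have mean $rq_i$. We have $(1-\beta(i))q_i+\beta(i)=\zeta q_i$, and $b(x)=x/q$ for $|x|\le r$. By induction her belief at round $n$ has mean $rq_i\zeta^n$, and $x(\e_n)=r\zeta^n$.
\end{proof}

\subsection{The Class of Games}
Let $V$ be finite, with the total variation norm, and let $\mes_i=\mes(V)$. Suppose all players have the same response $B$, a $C^2$ map from the simplex to its relative interior. These maps are exactly the logit responses to $C^2$ costs. A triple $(\theta,p,x)\in[0,1]\times\mes(V)^2$ is \emph{singular} if $x=\theta B(x)+(1-\theta)p$ and $v=\theta DB(x)v$ for some $v\ne0$ of zero mass. In that case $\theta>0$ and $x$ is interior.

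\begin{theorem}\label{dicho}
\begin{enumerate}[(a)]
\item Condition (W) holds for some $\Lambda$ if and only if there is no singular triple.
\item Suppose there is a singular triple $(\theta_*,p,x)$ such that $\theta_*<1$, $p$ is interior and $1/\theta_*$ is a simple eigenvalue of $DB(x)$. Then there are $K,c>0$ and populations of $(K,\tau_i)$-learners with response $B$, with $Q$ arbitrarily small, such that $\limsup_n\|\e_n-B(\e_n)\|\ge c$.
\item The maps satisfying (W) and the maps in (b) form two open sets whose union is dense in the $C^2$ topology.
\end{enumerate}
\end{theorem}

So, for a generic game, all sufficiently diverse populations of learners converge to equilibrium if and only if (W) holds. The populations in (b) sustain a cascade. At a singular triple, a mass $O(Q)$ of players can maintain a small oscillation. This allows slower players to err, and their errors maintain a larger and slower oscillation, and so on up to amplitude of order one. The rules are built for this purpose, and we do not claim that standard rules behave in this way.

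\begin{proof}
(a) At a singular triple, $x+sv$ has residual $O(s^2)$, so (W) fails. Conversely, assume there is none. For fixed $p$, the number of solutions of \eqref{trace} is locally constant in $\theta\in(0,1]$, by compactness and the implicit function theorem. For small $\theta$ it equals one, by contraction. So every subgame has exactly one equilibrium.

If (W) fails for all $\Lambda$, there are subgames with equilibria $x_k$, and points $\e_k\neq x_k$ whose residuals are $o(\|\e_k-x_k\|)$. Along a subsequence, $\e_k$ and $x_k$ both tend to the equilibrium of a limit subgame. A limit point of $(\e_k-x_k)/\|\e_k-x_k\|$ then makes the limit triple singular, a contradiction.

(c) The absence of singular triples is an open condition by compactness. The hypothesis of (b) is open because a simple real eigenvalue persists. Let $(\theta,p,x)$ be singular with vector $v$, and take a linear form $l$ with $l(v)=1$. Replace $B(y)$ by $B(y)+s\,l(y-x)v$, with $s>0$ small. One copy of the eigenvalue $1/\theta$ moves to $1/\theta+s$ and the others do not move, so the new eigenvalue is simple. The corresponding $\theta'$ is smaller than $\theta$. The corresponding prior $x+\frac{\theta'}{1-\theta'}(x-B(x))$ equals $x$ or lies in $[x,p)$, so it is interior.

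(b) We use the Euclidean norm $|\cdot|$. Near $x$ there are $C^1$ maps $\vartheta,v$ with
$$v(y)=\vartheta(y)DB(y)v(y),\qquad|v(y)|=1,\qquad\vartheta(x)=\theta_* .$$
Let $\ell\ge1$ be a Lipschitz constant for both. We fix a large $D$ and a small $r$, and then let an integer $M$ tend to infinity. Constants $c,C$ do not depend on $M$. Put $r_j=8^{-j}r$ and $R=D/r_M$. Index the players by $u$, uniform on $[0,1]$, with $\tau=e^{Ru}$. Then $Q=\log2/R\to0$.

\emph{Step 1: the distribution of play.} Let $\mathsf z(\phi)=\operatorname{dist}(\phi,2\mathbb Z)$. Starting from $y_{-1}=x$, define functions of a real time $t$, for $0\le j\le M$, by
$$\theta_j=\vartheta(y_{j-1})+4\ell r_j,\quad T_j=e^{R\theta_j},\quad\phi_j(t)=\int_0^t\frac{\d s}{T_j(s)},\quad y_j=y_{j-1}+r_j\mathsf z(\phi_j)v(y_{j-1}).$$
Also set $\theta_{M+1}=\theta_M-r_M$. For small $r$, all $\theta_j$ lie in $(\theta_*/2,1)$, so all $T_j$ are large when $M$ is large. We have $\theta_j-\theta_{j+1}\ge2r_j$ for $j<M$. We claim that, almost everywhere,
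\begin{equation}\label{zig}
\Big|\dot y_j-\mathsf z'(\phi_j)\frac{r_j}{T_j}v(x)\Big|\le\frac{r_j}{10T_j},\qquad|\dot T_j|\le\frac1{10}.
\end{equation}
Indeed, $\dot y_{-1}=0$, and \eqref{zig} at level $j-1$ gives
$$|\dot y_{j-1}|\le2r_{j-1}/T_{j-1}\le16e^{-16Rr_j}r_j/T_j,\qquad|\dot T_j|\le16\ell Rr_je^{-16Rr_j}.$$
Since $Rr_j\ge D$, the claim follows at level $j$ when $D$ is large and $r$ is small. The distribution of play will be $\e_n=y_M(n)$.

\emph{Step 2: the individual actions.} Let $\chi(s)=\min(1,s_+)$, $\psi(s)=6(s(1-s))_+$ and $s_j=(\theta_j-u)/r_j$. Put
$$\rho_j=y_j-y_{j-1}-(\theta_j-r_j/2)\big(B(y_j)-B(y_{j-1})\big).$$
Note that $\theta_0$ is constant. Players with $u>\theta_0$ play the constant $\mu^u=(x-\theta_0B(x))/(1-\theta_0)$. The others play
$$\mu^u=B(x)+\sum_{j=0}^M\Big[\chi(s_j)\big(B(y_j)-B(y_{j-1})\big)+\psi(s_j)\frac{\rho_j}{r_j}\Big].$$
The integrals of $\chi(s_j)$ and $\psi(s_j)$ over $u\in[0,\theta_0]$ are $\theta_j-r_j/2$ and $r_j$. Hence $\int_0^1\mu^u\d u=y_M$. Next,
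$$\rho_j=r_j\mathsf z(\phi_j)\int_0^1\Big[\mathrm{Id}-(\theta_j-r_j/2)DB\big(y_{j-1}+s(y_j-y_{j-1})\big)\Big]v(y_{j-1})\,\d s .$$
The integrand is $O(r_j)$ by the eigenvector equation, and its time derivative is $O(r_j/T_j)$. So $|\rho_j|\le Cr_j^2$ and $|\dot\rho_j|\le Cr_j^2/T_j$, with $C$ independent of $r$. In particular, for small $r$ each $\mu^u$ is close to $p$ or to $B(x)$, and is a probability vector.

Define
$$a_u(t)=\begin{cases}r&\text{if }u>\theta_0,\\ r_j&\text{if }\theta_{j+1}(t)<u\le\theta_j(t),\ 0\le j\le M,\\ r_M\tau/T_M(t)&\text{if }u\le\theta_{M+1}(t).\end{cases}$$
In the second case $\tau\le T_j$, and $\mu^u$ equals $B(y_{j-1})$ plus the $j$-th bracket. In the third case $\mu^u=B(y_M)$. Since $|\dot s_j|\le C/T_j$, we get in all cases
\begin{equation}\label{script}
|\mu^u-B(y_M)|\le Ca_u,\qquad|\dot\mu^u|\le Ca_u/\tau .
\end{equation}

\emph{Step 3: $a_u(t)\le CE_\tau(n)$ for $n=\lfloor t\rfloor\ge0$.} Let $T=T_j(n)$, which is comparable to $T_j(t)$. By \eqref{zig}, $\phi_j$ increases by more than $2$ on $[n-3T,n]$. So $\mathsf z(\phi_j)$ makes a full monotone stroke, during which $y_j$ moves by at least $0.9r_j$. Since $|y_M-y_j|\le r_j/7$ and $T$ is large, $y_M$ takes two values at distance at least $r_j/2$ at integer times of this interval. Therefore
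$$E_\tau(n)\ge cr_je^{-3T_j(n)/\tau}.$$
If $n<3T$, the same bound follows from $E_\tau(n)\ge e^{-n/\tau}$. We apply it at level $0$ if $u>\theta_0$, and at level $j+1$ if $\theta_{j+1}<u\le\theta_j$ with $j<M$. If $\theta_{M+1}<u\le\theta_M$, then $\tau>e^{-D}T_M$ and we apply it at level $M$.

In the remaining case $\tau\le e^{-D}T_M$. Let $k=\lceil\tau\rceil$. If $n<2k$, then $E_\tau(n)\ge e^{-4}$. Otherwise $\mathsf z'(\phi_M)$ is constant on one of the two halves of $[n-2k,n]$, and \eqref{zig} gives $E_\tau(n)\ge cr_M\tau/T_M$.

\emph{Step 4: the rules.} By \eqref{script} and Step 3, along $\e_n=y_M(n)$ the actions $\mu_n=\mu^u(n)$ satisfy
\begin{equation}\label{two}
\|\mu_n-B(\e_n)\|\le CE_\tau(n),\qquad\|\mu_{n+1}-\mu_n\|\le CE_\tau(n)/\tau .
\end{equation}
By \eqref{shift}, these imply (L1) and (L2). It remains to define the rule on other sequences. If $N$ is the first round with $\e_N\ne y_M(N)$, set $\mu_n=\mu^u(n)$ for $n\le N$, and
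$$\mu_{n+1}=e^{-2/\tau}\mu_n+(1-e^{-2/\tau})B(\e_n)\qquad(n\ge N).$$
The first bound in \eqref{two} holds at $N$, by \eqref{two} at $N-1$ and \eqref{shift}, or trivially if $N=0$. For $n>N$,
$$\|\mu_n-B(\e_n)\|\le e^{-2(n-N)/\tau}\|\mu_N-B(\e_n)\|+\frac C\tau\sum_{k=N}^{n-1}e^{-2(n-k)/\tau}\|\e_k-\e_n\|\le CE_\tau(n).$$
The second bound follows from the first. So each rule is a $(K,\tau)$-learner, with $K$ independent of $M$.

Finally, if $B(x)\ne x$, then $\|\e_n-B(\e_n)\|\ge c$ for small $r$. If $B(x)=x$, then
$$\e_n-B(\e_n)=(1-1/\theta_*)\,v(x)\sum_jr_j\mathsf z(\phi_j(n))+O(r^2),$$
and the sum is at least $r/2$ for infinitely many $n$.
\end{proof}

\section{Application to First Order Mean Field Games}

\subsection{Model}
Let $V=C([0,T],\R^d)$ with the uniform distance, and let $e_t(\y)=\y_t$. On $V$ and on $\R^d$ we use the bounded Lipschitz norm, given by the $1$-Lipschitz functions bounded by $1/2$. With $m_t=e_t\sharp\e$, the cost is
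$$J(\y,\e)=\frac12\int_0^T|\dot\y_t|^2\d t+\Phi(\y,\e),\qquad\Phi(\y,\e)=\int_0^Tf(\y_t,m_t)\,\d t+g(\y_T,m_T).$$
We assume the following conditions $(*)$:
\begin{enumerate}[i.]
\item the initial distribution $\bar m$ has a bounded density with compact support;
\item $f(\cdot,m)$ and $g(\cdot,m)$ are bounded in $C^2_b(\R^d)$, and Lipschitz in $m$ with values in $C^1_b(\R^d)$;
\item $\int(f(x,m)-f(x,m'))\,\d(m-m')(x)\ge0$ for all $m,m'$, and the same holds for $g$.
\end{enumerate}
Then $\Phi$ satisfies (i) and (ii) of Lemma \ref{mono}. In this section $C$ denotes constants depending only on these data.

The players are pairs $(i,x)$ with law $\lambda\otimes\bar m$, where $x$ is the initial position and $i$ determines the rule and the speed. We treat the cohort of index $i$ as one player, with $\mes_i=\{\mu:e_0\sharp\mu=\bar m\}$.

The optimal path from a given point can jump when $\e$ varies. The response of a cohort is nevertheless Lipschitz, because few initial points are close to a jump. A similar use of second derivatives of convex functions appears in \cite{CDM}.

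\begin{lemma}\label{growth}
Fix $\e$ and let $u(x)=\min_{\y_0=x}J(\y,\e)$. For almost every $x$ the minimizer $\y^x$ is unique. Let $B(\e)$ be the law of $\y^x$ when $x$ has law $\bar m$. For every $\mu\in\mes_i$,
$$\|\mu-B(\e)\|^2\le C\int_V\big(J(\y,\e)-u(\y_0)\big)\d\mu(\y).$$
\end{lemma}
\begin{proof}
The function $u(x)=\min_{z_0=0}J(x+z,\e)$ is an infimum of functions of $x$ with uniformly bounded first and second derivatives. So it is Lipschitz and semiconcave. For $\y\in H^1$ with $\y_0=x$, put $\Delta=J(\y,\e)-u(x)$ and
$$P_\y(t)=\int_t^T\nabla f(\y_s,m_s)\,\d s+\nabla g(\y_T,m_T).$$
The derivative of $J(\cdot,\e)$ is Lipschitz on $H^1$, and equals $z\mapsto\int_0^T(\dot\y+P_\y)\cdot\dot z\,\d t+P_\y(0)\cdot z_0$. A gradient step with fixed initial point, and a translation by $h\in\R^d$, give respectively
\begin{equation}\label{pert}
\|\dot\y+P_\y\|_{L^2}\le C\sqrt\Delta,\qquad u(x+h)\le u(x)+\Delta+P_\y(0)\cdot h+C|h|^2 .
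\end{equation}
Let $u$ be differentiable at $x$. By \eqref{pert}, a minimizer solves $\dot\y=-P$, $\dot P=-\nabla f(\y,m_t)$ with initial data $(x,\nabla u(x))$, so it is unique. For any other path, Gronwall's lemma gives
$$\|\y-\y^x\|_\infty\le C\big(|P_\y(0)-\nabla u(x)|+\sqrt\Delta\big).$$

For $r\in(0,1]$, let $R_r(x)$ be the sum of $|u(x+h)-u(x)-\nabla u(x)\cdot h|$ over the $2d$ vectors $h$ of length $r$ parallel to an axis. By \eqref{pert},
$$|P_\y(0)-\nabla u(x)|\le C\big(\Delta+r^2+R_r(x)\big)/r .$$
On each line, $u''$ is a measure whose total variation on an interval of bounded length is at most $C$. Each term of $R_r(x)$ is at most $r|u''|([x,x+h])$. Fubini's theorem therefore gives $\int R_r\,\d\bar m\le Cr^2$. With $\bar\Delta=\int\Delta\,\d\mu$, we obtain
$$\|\mu-B(\e)\|\le C\big(r+\bar\Delta/r+\bar\Delta^{1/2}\big).$$
If $\bar\Delta\le1$, let $r\to\bar\Delta^{1/2}$. Otherwise the claim is trivial.
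\end{proof}

By Remark \ref{firm} and Lemma \ref{mono}, we obtain:

\begin{corollary}\label{mfgW}
Under $(*)$, the best response $B$ is Lipschitz and the game satisfies (W). Theorem \ref{main} applies to all learners with response $B$. In particular, it applies to fictitious play, and the game has a unique Nash equilibrium $\NEe$.
\end{corollary}

\subsection{Gradient Descent without Convexity}
Let $H=\{z\in H^1:z_0=0\}$, with norm $\|\dot z\|_{L^2}$. The mirror descent of \cite[Section 5.3]{H} follows the gradient
$$\nabla_HJ(\y,\e)=\y-\y_0+\nabla_H\Phi(\y,\e),\qquad\nabla_H\Phi(\y,\e)(t)=\int_0^tP_\y(s)\,\d s .$$
To compute it, a player needs the couplings only along her own path. Without convexity she can be trapped in a local minimum, so we add noise, as in path sampling \cite{HSV}.

Player $(i,x)$ holds a path $w_n$, where $w_0$ is a Brownian path. In round $n$ she plays $x+\sqrt{\eps_n}\,w_n$. She then obtains $w_{n+1}$ by running
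\begin{equation}\label{lang}
\d w^s=-\Big(w^s+\eps_n^{-1/2}\nabla_H\Phi\big(x+\sqrt{\eps_n}\,w^s,\e_n\big)\Big)\d s+\sqrt2\,\d W^s
\end{equation}
from $w_n$ for a time $\beta_n(i)$. Here $W$ is a private Brownian sheet, that is, a cylindrical Brownian motion on $H$. The drift is Lipschitz on $V$, so \eqref{lang} is solved pathwise. For the played path the equation reads $\d\y=-\nabla_HJ(\y,\e_n)\,\d s+\sqrt{2\eps_n}\,\d W$.

\begin{theorem}\label{mfg}
Assume $(*)$. Let $\alpha(i)$ be uniformly distributed on $[0,1/2]$, and take
$$\beta_n(i)=(n+1)^{-\alpha(i)},\qquad\eps_n=1\big/\big\lceil\sqrt{\log\log(n+3)}\,\big\rceil .$$
Then $\|\e_n-\NEe\|\le C\eps_n^{1/4}$. In particular, $\e_n$ converges to the Nash equilibrium.
\end{theorem}

The proof uses two lemmas. Let $\mathsf w$ be the Wiener measure, and set
$$U_\e(w)=\Phi(x+\sqrt\eps\,w,\e)/\eps,\qquad\pi_{x,\e}\propto e^{-U_\e}\mathsf w .$$
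Let $B^\eps(\e)$ be the law of $x+\sqrt\eps\,w$ when $x$ has law $\bar m$ and $w$ has law $\pi_{x,\e}$. By Remark \ref{firm} for each $x$, Jensen's inequality and Lemma \ref{mono}, the response $B^\eps$ satisfies (W) with $\Lambda\le C/\eps$ for $\eps\le1$.

\begin{lemma}\label{langlearn}
There is a constant $C_1$ with the following property. Let $\eps,\beta\in(0,1]$, $\eps_n=\eps$ and $\beta_n\in[\beta/2,\beta]$. Suppose that, for every $x$, the law of $w_0$ has entropy at most $C_1/\eps$ relative to $\mathsf w$. Then the same holds for every $w_n$. Moreover the cohort is a $(K_\eps,c_\eps/\beta)$-learner with response $B^\eps$, where $1\le K_\eps,c_\eps\le e^{C/\eps}$.
\end{lemma}
The proof is in the Appendix. For fixed $\eps$ and constant steps which are sufficiently spread and bounded below, Theorem \ref{main} thus gives global exponential convergence to the fixed point of $B^\eps$.

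\begin{lemma}\label{cold}
For all $\e$ and $\eps\le1$, we have $\|B^\eps(\e)-B(\e)\|\le C\eps^{1/4}$.
\end{lemma}
\begin{proof}
The measure $\pi=\pi_{x,\e}$ minimizes $\eps\,\mathrm{Ent}(\pi|\mathsf w)+\E_\pi\Phi(x+\sqrt\eps\,w,\e)$. Comparison with the shift of $\mathsf w$ by $(\y^x-x)/\sqrt\eps$ shows that the minimum is at most $u(x)+C\sqrt\eps$. By Talagrand's inequality on Wiener space \cite{FU}, $\pi$ is the law of $b+z$, where $b$ is a Brownian path and $\frac12\E|z|_H^2\le\mathrm{Ent}(\pi|\mathsf w)$. Since $\Phi$ is Lipschitz, $\E J(x+\sqrt\eps\,z,\e)\le u(x)+C\sqrt\eps$. By Lemma \ref{growth}, the law of $x+\sqrt\eps\,z$ is within $C\eps^{1/4}$ of $B(\e)$. It is also within $C\sqrt\eps$ of $B^\eps(\e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mfg}]
It suffices to bound $\delta_n=\int_I\|\mu^i_n-\NEe\|\,\d\lambda(i)$ for large $n$. Since $\eps_n$ is nonincreasing, the entropy bound of Lemma \ref{langlearn} holds in every round.

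Suppose that $N<n\le2N$ and that the temperature equals $\eps$ on $[N,n]$. Take $N$ as the origin of time. The cohorts are learners with $\tau_i=c_\eps(N+1)^{\alpha(i)}$, so $Q\le2/\log N$. Since $e^{C/\eps}=(\log N)^{o(1)}$, for large $N$ we have
$$K_\eps\Lambda Q\le(\log N)^{-1/2}\le\min(1/32,\eps^{1/4}).$$
Let $S=\{i:\tau_i\le n-N\}$. By \eqref{key2} and Lemma \ref{cold},
$$\int_S\|\mu^i_n-B(\e_n)\|\,\d\lambda+\int_{I\setminus S}\|\mu^i_n-\mu^i_N\|\,\d\lambda\le C\eps^{1/4}.$$
For the response $B$, the distribution $\NEe$ is an equilibrium of the subgame $(S,\lambda(I\setminus S)\NEe)$. Corollary \ref{mfgW} bounds first $\|\e_n-\NEe\|$ and then $\|B(\e_n)-\NEe\|$, and gives
\begin{equation}\label{window}
\delta_n\le C\eps^{1/4}+C\int_{I\setminus S}\|\mu^i_N-\NEe\|\,\d\lambda .
\end{equation}

If the temperature is constant on $[\lceil n/2\rceil,n]$, take $N=\lceil n/2\rceil$. Then $S=I$, because $\tau_i\le N^{1/2+o(1)}$. Hence $\delta_n\le C\eps_n^{1/4}$.

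Otherwise, let $N\in(n/2,n]$ be the first round with temperature $\eps_n$. The ratio of successive times of change tends to infinity, so the previous case applies to round $N-1$. By (L2) and \eqref{oct}, one step at temperature $\eps_{N-1}$ moves the cohorts by at most $13K_{\eps_{N-1}}Q\le C\eps_n^{1/4}$ on average. Comparing \eqref{lang} with the stationary Ornstein--Uhlenbeck process gives $\E\|w_N\|_\infty\le C\eps_n^{-1/2}$. The change of scale therefore moves them by at most
$$\big(\sqrt{\eps_{N-1}}-\sqrt{\eps_N}\big)\,\E\|w_N\|_\infty\le C\eps_n .$$
So $\delta_N\le C\eps_n^{1/4}$, and \eqref{window} concludes when $n>N$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{langlearn}]
Fix $x$. Let $\Pi_j$ be piecewise linear interpolation on the dyadic grid of order $j$. It has norm one on $V$, and on $H$ it is the orthogonal projection onto a finite-dimensional space $H_j$. The measure $\Pi_j\sharp\mathsf w$ is the standard Gaussian of $H_j$.

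Apply $\Pi_j$ to the initial path, the drift and the noise in \eqref{lang}. This does not increase the initial entropy. As $j\to\infty$, the solutions converge pathwise in $V$ by Gronwall's lemma, and the Gibbs measures converge weakly. Entropy is lower semicontinuous. It is therefore enough to prove the estimates in $H_j$, with constants independent of $j$.

Let $s_k=\beta_0+\dots+\beta_{k-1}$, and let $U^s=U_{\e_k}$ for $s\in[s_k,s_{k+1})$. Let $\varrho_s$ be the law of the solution of
$$\d w=-(w+\nabla U^s(w))\,\d s+\sqrt2\,\d W .$$
Take $U=0$ or $U=U_\e$, and let $\pi$ have density proportional to $e^{-U}$ with respect to the Gaussian. Write $\mathcal H(s)$ and $\mathcal I(s)$ for the entropy and Fisher information of $\varrho_s$ relative to $\pi$, and set $b(s)=\sup|\nabla(U^s-U)|$. The law $\varrho_s$ solves the continuity equation with velocity $-\nabla\log(\varrho_s/\pi)-\nabla(U^s-U)$. The entropy dissipation formula and \cite[Theorem 8.3.1]{AGS} give
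\begin{equation}\label{ent}
\mathcal H'\le-\tfrac12\mathcal I+\tfrac12b^2,\qquad W_2(\varrho_s,\varrho_{s'})^2\le2(s'-s)\int_s^{s'}(\mathcal I+b^2).
\end{equation}
The Gaussian logarithmic Sobolev inequality and the Holley--Stroock perturbation lemma \cite{BGL} give $\mathcal H\le\frac12e^{\operatorname{osc}U}\mathcal I$.

First take $U=0$. Then $b^2/2\le C_1/\eps$ for a suitable $C_1$, and $\mathcal H'\le-\mathcal H+C_1/\eps$. This proves the entropy bound.

Now fix $n$ and take $U=U_{\e_n}$. Choose $a=e^{-C/\eps}\le1$ such that $a\le e^{-\operatorname{osc}U_\e}$ for all $\e$. Set $\tau=8/(a\beta)$ and $E=E_\tau(n)$. Since $2(n-k)/\tau\le a(s_n-s_k)/2$, we have
$$b(s)^2\le\frac C\eps e^{a(s_n-s)/2}E^2\quad(s<s_n),\qquad\mathcal H(0)\le\frac C\eps\le\frac C\eps e^{as_n/2}E^2 .$$
Integrating $\mathcal H'\le-a\mathcal H+b^2/2$ gives
$$\mathcal H(s)\le\frac C{a\eps}e^{a(s_n-s)/2}E^2\qquad(s\le s_n).$$
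At $s=s_n$, Pinsker's inequality gives (L1).

If $n-m\le\tau$, then $s_n-s_m\le\frac8a\,\frac{n-m}\tau\le\frac8a$. By \eqref{ent},
$$\int_{s_m}^{s_n}(\mathcal I+b^2)\le2\mathcal H(s_m)+2\int_{s_m}^{s_n}b^2\le\frac C{a\eps}E^2,\qquad W_2(\varrho_{s_m},\varrho_{s_n})^2\le\frac C{a^2\eps}\,\frac{n-m}\tau\,E^2 .$$
Since $\|\cdot\|_\infty\le\sqrt T\,|\cdot|_H$, this gives (L2). Both bounds are uniform in $x$, so they hold for the cohort.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, Birkh\"auser, 2008.
\bibitem{Atay} F. M. Atay, Distributed delays facilitate amplitude death of coupled oscillators, \emph{Phys. Rev. Lett.} 91 (2003).
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.
\bibitem{Bor} V. S. Borkar, Stochastic approximation with two time scales, \emph{Systems Control Lett.} 29 (1997).
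\bibitem{CH} P. Cardaliaguet, S. Hadikhanloo, Learning in mean field games: the fictitious play, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017).
\bibitem{CDM} G. Carlier, A. Delalande, Q. M\'erigot, Quantitative stability of the pushforward operation by an optimal transport map, \emph{Found. Comput. Math.} 25 (2025).
\bibitem{FU} D. Feyel, A. S. \"Ust\"unel, Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space, \emph{Probab. Theory Related Fields} 128 (2004).
\bibitem{FS} M. J. Fox, J. S. Shamma, Population games, stable games, and passivity, \emph{Games} 4 (2013).
\bibitem{Gol} R. Golman, Why learning doesn't add up: equilibrium selection with a composition of learning rules, \emph{Internat. J. Game Theory} 40 (2011).
\bibitem{H} S. Hadikhanloo, Learning in anonymous nonatomic games with applications to first-order mean field games, arXiv preprint, April 2017.
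\bibitem{HLMS} S. Hadikhanloo, R. Laraki, P. Mertikopoulos, S. Sorin, Learning in nonatomic games, Part I: Finite action spaces and population games, arXiv:2107.01595.
\bibitem{HSV} M. Hairer, A. M. Stuart, J. Voss, Analysis of SPDEs arising in path sampling, Part II: The nonlinear case, \emph{Ann. Appl. Probab.} 17 (2007).
\bibitem{Har} J. C. Harsanyi, The tracing procedure, \emph{Internat. J. Game Theory} 4 (1975).
\bibitem{HS} J. Hofbauer, W. H. Sandholm, Stable games and their dynamics, \emph{J. Econom. Theory} 144 (2009).
\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games, \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{Jor} J. S. Jordan, Three problems in learning mixed-strategy Nash equilibria, \emph{Games Econom. Behav.} 5 (1993).
\bibitem{KKY} Y. M. Kaniovski, A. V. Kryazhimskii, H. P. Young, Adaptive dynamics in games played by heterogeneous populations, \emph{Games Econom. Behav.} 31 (2000).
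\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{LC} D. S. Leslie, E. J. Collins, Convergent multiple-timescales reinforcement learning algorithms in normal form games, \emph{Ann. Appl. Probab.} 13 (2003).
\bibitem{Lu} Y. Lu, Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective, \emph{ICML}, 2023.
\bibitem{LM} Y. Lu, P. Monmarch\'e, Convergence of time-averaged mean field gradient descent dynamics for continuous multi-player zero-sum games, preprint, 2025.
\bibitem{Mas} N. Masuda, Oscillatory dynamics in evolutionary games are suppressed by heterogeneous adaptation rates of players, arXiv:0803.1023.
\bibitem{Mey} C. Meynard, Learning controls in mean field games: the fictitious play and related gradient descent, arXiv:2610.06292.
\bibitem{MP} J.-C. Mourrat, L. Pillaud-Vivien, Oscillating solutions to the mean-field Langevin descent-ascent flow, arXiv:2604.11134.
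\bibitem{Per} S. Perrin, J. P\'erolat, M. Lauri\`ere, M. Geist, R. \'Elie, O. Pietquin, Fictitious play for mean field games: continuous time analysis and applications, \emph{NeurIPS}, 2020.
\bibitem{SSMC} G. Seo, M. Shin, P. Monmarch\'e, B. Choi, Local exponential stability of mean-field Langevin descent-ascent and associated particle system, arXiv:2602.01564.
\bibitem{TT} L. Tangpi, N. Touzi, Particle system approximation of Nash equilibria in large games, arXiv:2510.19211.
\bibitem{WC} G. Wang, L. Chizat, Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games, arXiv:2602.11999.
\end{thebibliography}

\end{document}
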